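# Looking Around Pays Off Exponentially: Sharp Classification Guarantees for Autoregressive and Masked Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2024) bound the linear classification error of generative self-supervised learning (SSL) by a tail sum of singular values plus a multiple of the labeling error $\alpha$. They then compare autoregressive and masked SSL on a toy model. We strengthen both results. For two classes, we show that the optimal bound is exactly $\alpha/(1-\sigma_{t+1})$, where $t$ is the feature dimension. For any number of classes, we find the exact bound in terms of the pairwise labeling error. We then remove the error floor set by $\alpha$. When tokens are weakly dependent within each class, the error of masked SSL is exponentially small in the sample length, even if single tokens are barely informative. For two balanced classes, the exponent has the optimal order. Finally, we compare the singular values of the two objectives for every data distribution, and give data on which every optimal autoregressive encoder performs at chance while two masked features achieve exponentially small error.

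## 1 Introduction

Generative SSL learns features by predicting one part of a sequence from another. Autoregressive SSL predicts the token that follows a prefix, and masked SSL predicts hidden tokens from visible ones. Masked models often classify better. To explain this, Zhang et al. (2024, Theorem 4.1) give the guarantee

$$\mathcal E(f^\star)\le c_1\sum_{j>t}\sigma_j^4+c_2\alpha \tag{1}$$

for an optimal $t$-dimensional encoder $f^\star$. Here $\sigma_j$ are the singular values of the normalized co-occurrence matrix, and $\alpha$ is the probability that a conditional text and its target token have different labels. Their Theorem 4.2 shows that masking gives smaller singular values on a toy model with independent tokens in each class.

This explanation leaves three questions. Is (1) the right dependence on $\alpha$ and the singular values? What happens when $\alpha$ is large, as it is when a single word says little about its document? And does a better upper bound reflect a real difference between the objectives?

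In this paper, we address all three questions within the same framework. Table 1 compares the guarantees.

*Table 1. Guarantees for two equally likely classes. Here $s$ is the sample length, $\tau$ is the within-class dependence length, and the mask ratio is fixed.*

| Result | Scope | Error bound |
|---|---|---|
| Zhang et al. (2024) | any objective and data | $c_1\sum_{j>t}\sigma_j^4+c_2\alpha$ |
| Argument of HaoChen et al. (2021) | any objective and data | $4\alpha/(1-\sigma_{t+1}^2)$ |
| Theorem 4.1 | any objective and data | $\alpha/(1-\sigma_{t+1})$, attained |
| Theorem 4.4 | masked SSL, $\alpha<1/2$, $t\ge2$ | $8\exp(-\Omega((1-2\alpha)^2s/\tau))$ |

Our contributions are the following.

- We replace (1) by a sharp guarantee with no additional assumption. We also show that knowing the whole spectrum cannot improve it by more than a constant factor.
- We prove an exponential guarantee with no floor proportional to $\alpha$. It needs neither conditional independence nor linearly independent class distributions, and it does not depend on the vocabulary size.
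- We extend the comparison of singular values to arbitrary data, and we separate the actual errors of autoregressive and masked SSL.

## 2 Related Work

**Spectral Guarantees for SSL.** HaoChen et al. (2021) introduced the spectral analysis of linear probing; see also Saunshi et al. (2022). In the present setting, their least-squares argument bounds the squared loss by $2\alpha/(1-\sigma_{t+1}^2)$. The usual conversion to classification error loses another factor of two (e.g., Sun et al., 2023). The order $\alpha/(1-\sigma_{t+1})$ is therefore known, and the new content of Theorem 4.1 is its sharp form. HaoChen et al. (2022) obtain a quadratic dependence on the leakage between clusters under a stronger assumption on that leakage. These bounds do not tend to zero when the labeling error stays constant.

**Prediction under Conditional Independence.** Lee et al. (2021) analyze reconstruction objectives when input and target are approximately independent given a latent variable. Their squared-loss bounds are polynomial in the size of the violation and use a rank condition. Tosh et al. (2021) treat topic models with independently sampled words. Saunshi et al. (2021) and Wang (2026) relate softmax token prediction to downstream risk. We adopt the latent-variable viewpoint of Lee et al., but show that a Bernstein-type bound on the violation makes its effect on classification exponentially small.

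**Exponential Rates in Clustering.** Such rates are known for spectral clustering of Gaussian mixtures (Löffler et al., 2021; Abbe et al., 2022). Lee et al. (2025) study near-optimal clustering of Markov trajectories with a dedicated algorithm. From the first two works we borrow the ideas of cutting the spectrum at a threshold and of controlling eigenvectors beyond the Euclidean norm. Our perturbation is different: it comes from dependence among tokens, and it persists with unlimited pretraining data.

## 3 Mathematical Formulation

### 3.1 Pretraining Objectives

A sample $x=(x_1,\dots,x_s)$ is a random sequence over a finite vocabulary. An objective specifies a pair $(X,X^+)$ consisting of a conditional text and a target token.

- **Autoregressive SSL.** Draw $K$ uniformly from $\{1,\dots,s\}$, and set $X=x_{<K}$ and $X^+=x_K$.
- **Masked SSL.** Draw a uniform set $M$ of $m$ positions, where $1\le m<s$, and draw $K$ uniformly from $M$. Then $X$ lists the $n=s-m$ visible tokens, with or without their positions, and $X^+=x_K$.

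These draws are independent of the data. Both objectives have the same target marginal, denoted $P_G$.

Following Zhang et al. (2024), an encoder $f(X)\in\mathbb R^t$ and token embeddings $W_v\in\mathbb R^t$ minimize the spectral loss

$$\mathcal L_{SL}(f,W)=-2\,\mathbb E\langle f(X),W_{X^+}\rangle+\mathbb E\langle f(X),W_{X^-}\rangle^2,$$

where $X^-\sim P_G$ is independent of $X$. They omit the factor $2$, which only rescales $W$ and the loss. Throughout, $f^\star$ is the encoder of an arbitrary global minimizer.

### 3.2 Revisiting Objectives from an Operator Perspective

Define $Th=\mathbb E[h(X^+)\mid X]$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $\|\cdot\|$ for $\|\cdot\|_2$, and $|\cdot|$ for the Euclidean norm. The letter $C$ denotes positive absolute constants.

The normalized co-occurrence matrix is the matrix of $T$ in orthonormal bases. Its singular values are $1=\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. Up to an additive constant, $\mathcal L_{SL}$ is the squared Frobenius error of a rank-$t$ factorization of this matrix (Zhang et al., 2024, Theorem 3.1). By the Eckart–Young theorem, every optimal product is a truncated singular value decomposition. The span $\mathcal F$ of the coordinates of $f^\star$ therefore has two properties.

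- **(F1)** It contains every left singular function whose singular value exceeds $\sigma_{t+1}$.
- **(F2)** If $\sigma_t>0$, it equals the span of the first $t$ left singular functions in some singular value decomposition.

### 3.3 Downstream Tasks

For a label $Y\in\{1,\dots,r\}$ with $r\ge2$, the linear classification error is

$$\mathcal E(f)=\min_{\theta_1,\dots,\theta_r}\mathbb P\big(\arg\max_c\langle\theta_c,f(X)\rangle\ne Y\big),$$

with ties broken by a fixed rule. Given any assignment $y(\cdot)$ of labels to tokens, the labeling error is $\alpha=\mathbb P(y(X^+)\ne Y)$.

In Section 4.1 we take $Y=y(X)$, as in (1). There we also use the pairwise labeling error $\tilde\alpha=\mathbb P(y(X)\ne y(X'))$, where $X$ and $X'$ are drawn independently given $X^+$. Later sections allow any label jointly distributed with the sample.

## 4 A Sharp Comparison between Autoregressive and Masked SSL

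### 4.1 Optimal Classification Guarantees of Generative SSL

We first determine what the labeling error and the singular values imply on their own.

**Theorem 4.1.** *Let $Y=y(X)$ and $\sigma=\sigma_{t+1}<1$. The following hold for any joint distribution of $(X,X^+)$.*

*(a) For any number of classes, $\tilde\alpha\le2\alpha$ and*
$$\mathcal E(f^\star)\le\frac{\tilde\alpha}{1-\sigma^2}.$$

*(b) For two classes,*
$$\mathcal E(f^\star)\le\frac{\alpha}{1-\sigma}.$$

*(c) For any number of classes,*
$$\mathcal E(f^\star)\le\min\Big\{1+\sigma,\frac2{1+\sigma}\Big\}\frac{\alpha}{1-\sigma}\le\frac{\sqrt2\,\alpha}{1-\sigma}.$$

This implies (1) with $c_1=16$ and $c_2=8/3$. Indeed, if $\sigma_{t+1}\ge1/2$, the first term of (1) is at least $1$. Otherwise (a) gives $\mathcal E(f^\star)\le8\alpha/3$. Unlike (1), the new bounds vanish with $\alpha$ however long the spectral tail is.

**Theorem 4.2.** *Fix $t\ge2$.*

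*(a) For every $r\ge2$, $\sigma\in[0,1)$ and $\xi\in(0,1-1/r)$, there is an $r$-class instance with $\sigma_{t+1}=\sigma$ on which every minimizer satisfies*
$$\mathcal E(f^\star)=\xi=\frac{\alpha}{1-\sigma}=\frac{\tilde\alpha}{1-\sigma^2}.$$

*(b) Let $N>t$ and $1=\sigma_1\ge\dots\ge\sigma_N\ge0$, with $\sigma_t>\sigma_{t+1}$. For every $\xi\in(0,1/2)$, there is a binary instance with exactly this spectrum on which $\alpha\le2(1-\sigma_{t+1})\xi$ and every minimizer has error at least $\xi$.*

Parts (a) and (b) of Theorem 4.1 are thus attained. A bound that removes the floor $\alpha$ must use information beyond the spectrum.

### 4.2 Exponential Guarantees beyond the Labeling Error

The information we use is that predictions concentrate around a latent description of the sample. Let $Z$ be any latent variable, such as the class or a topic, and set

$$Uh=\mathbb E[h(X^+)\mid Z],\qquad R=T-U.$$

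We call the objective **$(B,\varepsilon)$-concentrated around $Z$** if, for every token function $h$ and every $p\ge2$,

$$\|Uh\|_\infty\le\sqrt B\,\|Uh\|, \tag{2}$$

$$\|Rh\|\le\sqrt\varepsilon\,\|h\|,\qquad \|Rh\|_p\le\sqrt{pB\varepsilon}\,\|h\|+p\varepsilon\|h\|_\infty. \tag{3}$$

Condition (2) holds with $B=1/\pi$ whenever each value of $Z$ has probability at least $\pi$. We derive (3) for masked SSL below.

For token scores $h_1,\dots,h_r$, let $d_{cc'}$ be the standard deviation of $h_c-h_{c'}$ under $P_G$. The **margin labeling error** is

$$\alpha_\Delta=\inf_{h_1,\dots,h_r}\mathbb P\big(Uh_Y-Uh_c\le\Delta\, d_{Yc}\text{ for some }c\ne Y\big).$$

It counts errors of the average token score, whereas $\alpha$ counts errors of individual tokens. For example, suppose that $Z$ determines $Y$, and put $\alpha(Z)=\mathbb P(y(X^+)\ne Y\mid Z)$. The scores $h_c=\mathbf 1[y(\cdot)=c]$ give

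$$\alpha_\Delta\le\mathbb P\big(\alpha(Z)\ge(1-\Delta)/2\big).$$

This can be zero even when $\alpha$ is close to $1/2$.

**Theorem 4.3.** *Suppose the objective is $(B,\varepsilon)$-concentrated around $Z$, and let $0<\Delta\le\sqrt B$. If $t\ge\operatorname{rank}U$, or if $\sigma_{t+1}<\Delta/(3\sqrt B)$, then*

$$\mathcal E(f^\star)\le\alpha_\Delta+2r^2\exp\Big(-\frac{\Delta^2}{900B\varepsilon}\Big).$$

The difficulty is that singular functions can be very large on rare tokens, so applying (3) to them directly is not enough. The proof splits each leading singular function into a bounded part and a remainder, and uses the singular value equation to show that the remainder contracts.

To apply the theorem, write $\bar h=s^{-1}\sum_kh(x_k)$. We say that the data have **dependence length $\tau$ given $Z$** if, for every $h$ and every $p\ge2$,

$$\operatorname{Var}(\bar h\mid Z)\le\frac\tau sU(h^2),\qquad
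\mathbb E\big[|\bar h-Uh|^p\mid Z\big]^{1/p}\le\sqrt{\frac{p\tau}sU(h^2)}+\frac{p\tau}s\|h\|_\infty. \tag{4}$$

This is Bernstein's inequality with $s/\tau$ effective tokens. It holds with $\tau=C$ for conditionally independent tokens. It holds with $\tau=C/(1-\kappa)$ if, given $Z$, the sample comes from a stationary Markov or hidden Markov model with absolute spectral gap at least $1-\kappa$ (Appendix A.4).

**Theorem 4.4.** *Consider masked SSL on data with dependence length $\tau$ given $Z$, and put $s_{\rm eff}=\min\{s/\tau,m,n\}$.*

*(a) If (2) holds, the objective is $(B,C/s_{\rm eff})$-concentrated around $Z$.*

*(b) Suppose $Z=Y$ and every class has probability at least $\pi$. Let $\mu_c$ be the law of $X^+$ in class $c$, and set*
$$\Delta_0^2=\min_{c\ne c'}\sum_v\frac{(\mu_c(v)-\mu_{c'}(v))^2}{P_G(v)}.$$
*Then, for every $t\ge r$,*
$$\mathcal E(f^\star)\le2r^2\exp\big(-\pi\Delta_0^2s_{\rm eff}/C\big).$$
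*In particular, for two equally likely classes and any $\alpha<1/2$,*
$$\mathcal E(f^\star)\le8\exp\big(-(1-2\alpha)^2s_{\rm eff}/C\big). \tag{5}$$

*(c) Conversely, let $\alpha\in[1/4,1/2)$ and $1\le\tau_0\le s$. There are data with two equally likely classes, labeling error $\alpha$ and dependence length $C\tau_0$ given $Y$, on which every classifier of the whole sample has error at least*
$$\tfrac14\exp\big(-8(1-2\alpha)^2s/\tau_0\big).$$

Fix the mask ratio, $\tau$ and $\alpha\in(0,1/2)$. Then the bound (1) stays above $c_2\alpha$, while (5) decays exponentially in $s$. Part (c) shows that the order of the exponent is optimal in $s$, $\tau$ and $1-2\alpha$ together, even for classifiers that know the data distribution.

### 4.3 Comparing Autoregressive and Masked SSL

Let $\sigma_j$ and $\sigma'_j$ be the singular values of autoregressive and masked SSL on the same data. Let $\bar\sigma_j$ and $\bar\sigma'_j$ be the root mean squares of the first $j$ of them. The next theorem makes no assumption on the dependence among tokens.

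**Theorem 4.5.** *(a) For every data distribution and every $j$,*
$$\arccos\sigma'_j\ge\arccos\sigma_j-\arcsin(m^{-1/2}).$$
*In particular, $\sigma'_j\le\sigma_j+m^{-1/2}$.*

*(b) If different positions use disjoint vocabularies, then for every $j$,*
$$\bar\sigma'_j\le\bar\sigma_{js}+2m^{-1/2}.$$

Masking therefore always gives connectivity at least as strong as autoregression, up to a vanishing correction. At a fixed mask ratio, the angular correction has the right order. If all $s$ tokens equal one uniform bit, then $\arccos\sigma'_2=0$ and $\arccos\sigma_2=\arcsin(s^{-1/2})$.

Part (b) explains the factor $s$ in the toy model of Zhang et al., where vocabularies are also disjoint across positions. For any such data, $j$ masked singular values near $1$ force the first $js$ autoregressive singular values to be near $1$ on average.

We finally show that the actual errors can differ as well.

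**Theorem 4.6.** *For every $\alpha\in(0,1/2)$, $N\ge2$ and $s\ge1/\alpha$, there is a distribution with two equally likely classes, each a stationary Markov chain on $2N$ tokens, with the following properties. Both objectives have labeling error $\alpha$, and all minimizers satisfy*

$$\mathcal E(f^\star_{ar})=\tfrac12\quad\text{for }t\le N,$$

$$\mathcal E(f^\star_{mask})\le8\exp\big(-(1-2\alpha)^2\min\{\alpha s,m,n\}/C\big)\quad\text{for }t\ge2.$$

Since $N$ is arbitrary, the ratio of the required feature dimensions is unbounded, even at a fixed, sufficiently large sample length.

### 4.4 Discussion

The results on masking share one mechanism. Averaging over many target positions suppresses information that predicts only nearby tokens, and keeps information shared by the whole sample. Next-token prediction performs no such averaging, so local structure can occupy every feature dimension.

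Like (1), our results concern population minimizers of the spectral loss over unrestricted encoders, with no target-position query given to the masked encoder. They do not cover cross-entropy training or content generation. For $r\ge3$, the bound in $\tilde\alpha$ is exact, but the optimal constant in terms of $\alpha$ is determined only within a factor $\sqrt2$. That factor tends to $1$ as $\sigma_{t+1}$ tends to $0$ or $1$.

## 5 Conclusion

We gave a sharp form of the classification guarantee for generative SSL and showed that the spectrum alone cannot remove its labeling-error floor. Under weak dependence within classes, masked SSL has no such floor and its error is exponentially small. Its advantage in connectivity extends to all data up to a vanishing correction, and its advantage in classification error can be as large as possible.

## References

- Abbe, E., Fan, J., and Wang, K. An $\ell_p$ theory of PCA and spectral clustering. *Annals of Statistics*, 2022.
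- Bretagnolle, J. and Huber, C. Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1979.
- Buchbinder, N., Naor, J., and Schwartz, R. Simplex partitioning via exponential clocks and the multiway cut problem. *STOC*, 2013.
- HaoChen, J. Z., Wei, C., Gaidon, A., and Ma, T. Provable guarantees for self-supervised deep learning with spectral contrastive loss. arXiv:2106.04156, 2021.
- HaoChen, J. Z., Wei, C., Kumar, A., and Ma, T. Beyond separability: Analyzing the linear transferability of contrastive representations to related subpopulations. arXiv:2204.02683, 2022.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Jiang, B., Sun, Q., and Fan, J. Bernstein's inequality for general Markov chains. arXiv:1805.10721, 2018.
- Lee, J., Jedra, Y., Proutière, A., and Yun, S.-Y. Near-optimal clustering in mixture of Markov chains. arXiv:2506.01324, 2025.
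- Lee, J. D., Lei, Q., Saunshi, N., and Zhuo, J. Predicting what you already know helps: Provable self-supervised learning. *NeurIPS*, 2021.
- Löffler, M., Zhang, A. Y., and Zhou, H. H. Optimality of spectral clustering in the Gaussian mixture model. *Annals of Statistics*, 2021.
- Saunshi, N., Malladi, S., and Arora, S. A mathematical exploration of why language models help solve downstream tasks. *ICLR*, 2021.
- Saunshi, N., et al. Understanding contrastive learning requires incorporating inductive biases. *ICML*, 2022.
- Sun, Y., Shi, Z., Liang, Y., and Li, Y. When and how does known class help discover unknown ones? Provable understanding through spectral analysis. arXiv:2308.05017, 2023.
- Tosh, C., Krishnamurthy, A., and Hsu, D. Contrastive estimation reveals topic posterior information to linear models. *JMLR*, 2021.
- Wang, S. Learning representations through token prediction: Geometry, approximation, and downstream guarantees. arXiv:2608.30072, 2026.
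- Zhang, Q., Du, T., Huang, H., Wang, Y., and Wang, Y. Look ahead or look around? A theoretical comparison between autoregressive and masked pretraining. *ICML*, 2024. arXiv:2407.00935.

## A Proofs

### A.1 Proof of Theorem 4.1

We start with a rounding lemma, based on the exponential clocks used for multiway cut (Buchbinder et al., 2013). Write $z_+=\max\{z,0\}$.

**Lemma A.1.** *For $u_1,\dots,u_r\in\mathcal F$ and $q>0$, with the convention $0/0=0$,*
$$\mathcal E(f^\star)\le\mathbb E\Big[1-\frac{(u_Y)_+^q}{\sum_c(u_c)_+^q}\Big].$$

*Proof.* Draw independent standard exponential variables $E_c$. Each realization of the scores $u_c/E_c^{1/q}$ is a linear classifier. At a text where some $u_c$ is positive, the winner minimizes $E_c/u_c^q$ among the positive coordinates. Class $c$ therefore wins with probability proportional to $(u_c)_+^q$. Some realization has error at most the average. ∎

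*Proof of the theorem.* Let $\Pi$ be the orthogonal projection onto the left singular functions with singular value greater than $\sigma$. Its range contains the constants and lies in $\mathcal F$ by (F1). Operators act coordinatewise on vector-valued functions. Expanding in singular functions gives

$$\|g-\Pi g\|^2\le\frac{\|g\|^2-\|T^*g\|^2}{1-\sigma^2},\qquad
\|Th-\Pi Th\|^2\le\frac{\sigma^2}{1-\sigma^2}\big(\|h\|^2-\|Th\|^2\big). \tag{6}$$

**Part (a).** Let $g$ and $h$ be the one-hot labels of $X$ and $X^+$. Then $\|T^*g\|^2=1-\tilde\alpha$. Also $1-\alpha=\langle T^*g,h\rangle\le\|T^*g\|$, so $\tilde\alpha\le2\alpha$.

Put $u=\Pi g$. If $u_+\ne0$, the integrand in Lemma A.1 with $q=2$ is the squared distance from $g(X)$ to the line spanned by $u_+(X)$. It is thus at most $|g-u_+|^2\le|g-u|^2$. If $u_+=0$, it equals $1\le|g-u|^2$. The first inequality in (6) proves (a).

**Part (c).** The factor $2/(1+\sigma)$ follows from (a). For the factor $1+\sigma$, put $\nu=Th$, $u=\Pi\nu$ and $\delta=u-\nu$. The vector $\nu(X)$ is a probability vector, and $\mathbb E(1-\nu_Y)=\alpha$. If $\sigma=0$, then $u=\nu$, and Lemma A.1 with $q=1$ gives error at most $\alpha$.

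Assume $\sigma>0$. Since $|\nu|^2\ge2\nu_Y-1$, (6) gives
$$\mathbb E|\delta|^2\le\frac{2\alpha\sigma^2}{1-\sigma^2}.$$
Set $\theta=\sigma/(2+2\sigma)$ and $L=1-2\theta=1/(1+\sigma)$. Apply Lemma A.1 to the scores $u_c-\theta$ with $q=1$, and write
$$a=(u_Y-\theta)_+,\qquad b=\sum_{c\ne Y}(u_c-\theta)_+.$$
The integrand is at most $b/L$ if $a+b\ge L$, and at most $(L-a)/L$ otherwise. Moreover,
$$b\le1-\nu_Y+\sum_{c\ne Y}(\delta_c-\theta)_+,\qquad L-a\le1-\nu_Y+(-\delta_Y-\theta)_+.$$
Using $(z-\theta)_+\le z^2/(4\theta)$ in both bounds, we obtain
$$\mathcal E(f^\star)\le\frac1L\Big(\alpha+\frac{\mathbb E|\delta|^2}{4\theta}\Big)\le\frac{1+\sigma}{1-\sigma}\,\alpha.$$

**Part (b).** Part (c) covers $\sigma=0$, so assume $\sigma>0$. Now encode the labels as $g,h\in\{\pm1\}$, and put
$$u=\Pi Th,\qquad P=g\,Th\in[-1,1],\qquad V=gu.$$
For $\Theta$ uniform on $[-1,1]$, the linear classifier $\operatorname{sign}((1+\sigma)u-\Theta)$ errs at $X$ with probability at most $\frac12(1-(1+\sigma)V)_+$. Define
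$$\Phi=1-P+\frac\sigma2\Big[\frac{1-\sigma^2}{\sigma^2}(P-V)^2-(1-P^2)\Big].$$
The bracket has nonpositive mean by (6), so $\mathbb E\Phi\le\mathbb E(1-P)=2\alpha$. Pointwise, $\Phi\ge(1-P)(1-\sigma(1+P)/2)\ge0$. Direct expansion also gives
$$\Phi-(1-\sigma)\big(1-(1+\sigma)V\big)=\frac\sigma2(P-\sigma)^2+\frac{1-\sigma^2}{2\sigma}(P-V-\sigma)^2\ge0.$$
Hence $(1-\sigma)(1-(1+\sigma)V)_+\le\Phi$. Taking expectations proves (b). ∎

### A.2 Proof of Theorem 4.2

**Part (a).** Texts and tokens both range over $t-1$ isolated points and a block $\{1,\dots,r\}$. The block has mass $\xi r/(r-1)<1$, spread uniformly, and the isolated points share the remaining mass. At an isolated point, $X^+=X$. In the block, $X^+=X$ with probability $\sigma$, and otherwise $X^+$ is uniform on the block. Each block point is its own label, and the isolated points have label $1$.

The singular values are $1$ with multiplicity $t$ and $\sigma$ with multiplicity $r-1$. By (F2), $\mathcal F$ consists of the functions that are constant on the block, so $\mathcal E(f^\star)=\xi$. One step of the kernel changes the label with probability $\alpha=(1-\sigma)\xi$. Two steps change it with probability $\tilde\alpha=(1-\sigma^2)\xi$.

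**Part (b).** Take nested partitions $\mathcal P_1,\dots,\mathcal P_N$ of $N$ points, where $\mathcal P_j$ has $j$ cells. The step from $\mathcal P_t$ to $\mathcal P_{t+1}$ splits one cell into sets $A$ and $A'$. Since $t\ge2$, we can choose a fully supported probability measure that gives each of them mass $\xi$.

Let $Q_j$ be conditional expectation given $\mathcal P_j$, put $Q_0=0$ and $\sigma_{N+1}=0$, and define
$$T=\sum_{j=1}^N(\sigma_j-\sigma_{j+1})Q_j.$$
This is a reversible Markov kernel. It has eigenvalue $\sigma_j$ on the one-dimensional range of $Q_j-Q_{j-1}$.

Label texts and tokens by membership in $A$. The kernel $Q_j$ never changes the label if $j>t$, and changes it with probability at most $2\xi$ if $j\le t$. Thus $\alpha\le2(1-\sigma_{t+1})\xi$. By (F2), $f^\star$ is constant on $A\cup A'$, so its error is at least $\xi$. ∎

### A.3 Proof of Theorem 4.3

View $T$, $U$ and $R$ as maps into the $L^2$ space of the underlying probability space. The adjoints
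$$T^*w=\mathbb E\big[\mathbb E[w\mid X]\mid X^+\big],\qquad U^*w=\mathbb E\big[\mathbb E[w\mid Z]\mid X^+\big]$$
do not increase the supremum norm. Projecting $w$ onto the range of $U$ leaves $U^*w$ unchanged, so (2) also yields
$$\|U^*w\|_\infty\le\sqrt B\,\|w\|. \tag{7}$$

The following lemma is the main step.

**Lemma A.2.** *Assume (2) and (3). Let $0<\lambda\le1$, and suppose $p=\lambda^2/(100\varepsilon)\ge2$. Let $\mathcal V$ be the span of the right singular functions of $T$ with singular value at least $\lambda$. Then every $v\in\mathcal V$ with $\|v\|\le1$ satisfies*
$$\mathbb P\big(|Rv|\ge\lambda\sqrt B\big)\le2e^{-p}.$$

*Proof.* Put $a=\lambda\sqrt B/2$ and
$$D=\sup\big\{\|(|Rv|-a)_+\|:\ v\in\mathcal V,\ \|v\|\le1\big\}.$$
By (3), $D\le\sqrt\varepsilon\le\lambda/2$. We will bound $D$ in terms of itself.

Fix $v$ as in the supremum, and let $v'=\lambda^2(T^*T)^{-1}v\in\mathcal V$, with the inverse taken on $\mathcal V$. Then $\|v'\|\le1$ and $\|Tv'\|\le\lambda$. Clipping $Rv'$ to $[-a,a]$ gives
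$$Rv'=b+w,\qquad\|b\|_\infty\le a,\qquad\|w\|\le D.$$
Since $\lambda^2v=T^*(Uv'+b+w)$ and $T^*w=U^*w+R^*w$, we can write
$$v=v_0+\lambda^{-2}R^*w,\qquad v_0=\lambda^{-2}\big[T^*(Uv'+b)+U^*w\big]. \tag{8}$$

By (2), $\|Uv'\|_\infty\le\sqrt B(\lambda+\sqrt\varepsilon)\le3a$. By (7), $\|U^*w\|_\infty\le\sqrt BD\le a$. The two identities in (8) therefore give
$$\|v_0\|\le1+\frac{\sqrt\varepsilon D}{\lambda^2}\le\frac54,\qquad\|v_0\|_\infty\le\frac{5a}{\lambda^2}.$$
Now apply the moment bound in (3), using $p\varepsilon=\lambda^2/100$:
$$\|Rv_0\|_p\le\frac{\lambda\sqrt B}{10}\cdot\frac54+\frac{5a}{100}=0.3a\le\frac ae.$$
For $p\ge2$ and real $z$, we have $(|z|-a)_+^2\le a^2(|z|/a)^p$. Hence $\|(|Rv_0|-a)_+\|\le ae^{-p/2}$.

The remainder in (8) contributes at most
$$\lambda^{-2}\|RR^*w\|\le\varepsilon D/\lambda^2\le D/4.$$
The map $z\mapsto(|z|-a)_+$ is $1$-Lipschitz, so taking the supremum over $v$ gives
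$$D\le ae^{-p/2}+D/4.$$
Thus $D\le\frac43ae^{-p/2}$. Markov's inequality yields $\mathbb P(|Rv|\ge2a)\le D^2/a^2\le2e^{-p}$. ∎

*Proof of the theorem.* Take $\lambda=\Delta/(3\sqrt B)$, so that $p=\Delta^2/(900B\varepsilon)$. If $p<2$, then $2r^2e^{-p}>1$ and there is nothing to prove. Assume $p\ge2$.

If $t\ge\operatorname{rank}U$, then $\sigma_{t+1}\le\|T-U\|_{\rm op}\le\sqrt\varepsilon<\lambda$. So under either hypothesis $\sigma_{t+1}<\lambda$, and (F1) gives $T\mathcal V\subseteq\mathcal F$.

Fix token scores $h_1,\dots,h_r$, and let $\Pi_{\mathcal V}$ be the orthogonal projection onto $\mathcal V$. We use the linear classifier with scores $T\Pi_{\mathcal V}h_c$. For each pair of classes, write $h_c-h_{c'}$ as a constant plus $d_{cc'}g$, where $\|g\|\le1$. Constants lie in $\mathcal V$ and are preserved by $T$ and $U$. Therefore
$$T\Pi_{\mathcal V}(h_c-h_{c'})-U(h_c-h_{c'})=d_{cc'}\big[R\Pi_{\mathcal V}g-U(g-\Pi_{\mathcal V}g)\big]. \tag{9}$$
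Since $\|T(g-\Pi_{\mathcal V}g)\|\le\lambda$, conditions (2) and (3) give
$$\|U(g-\Pi_{\mathcal V}g)\|_\infty\le\sqrt B(\lambda+\sqrt\varepsilon)\le\Delta/2.$$
By Lemma A.2, $|R\Pi_{\mathcal V}g|<\Delta/3$ except with probability $2e^{-p}$.

By a union bound, with probability at least $1-2r^2e^{-p}$, the absolute value of (9) is at most $\Delta d_{cc'}$ for all pairs. On this event the classifier is correct whenever $Uh_Y-Uh_c>\Delta d_{Yc}$ for all $c\ne Y$. Taking the infimum over the scores completes the proof. ∎

### A.4 Proof of Theorem 4.4

We use two known concentration results.

**Lemma A.3** (Jiang et al., 2018, Theorem 1.1, with weakened constants). *Let $(\zeta_k)$ be a stationary Markov chain whose transition operator has norm at most $\kappa<1$ on mean-zero $L^2$ functions. Let $g_1,\dots,g_s$ be mean-zero functions bounded by $L$, with average variance $v$. Then, for $u>0$,*
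$$\mathbb P\Big(\Big|\frac1s\sum_kg_k(\zeta_k)\Big|>u\Big)\le2\exp\Big(-\frac{s(1-\kappa)u^2}{4v+10Lu}\Big).$$

Put $s'=s(1-\kappa)$. Integrating the tail bounds the $L^p$ norm of the average by $C(\sqrt{pv/s'}+pL/s')$. Correlations at lag $d$ are at most $\kappa^d$, so its variance is at most $2v/s'$. Hence (4) holds with $\tau=C/(1-\kappa)$ whenever, given $Z$, each $x_k$ is a function of $(k,\zeta_k)$. Independent tokens correspond to $\kappa=0$. For a hidden Markov model, adjoin the independent emission noise to the hidden state, which does not increase $\kappa$.

**Lemma A.4** (Hoeffding, 1963, Theorem 4). *For samples of a fixed size from a finite population, the expectation of a continuous convex function of the sample sum is no larger without replacement than with replacement.*

*Proof of the theorem.*

**Part (a).** Put $\eta=1/s_{\rm eff}$. Let $S$ be the set of visible positions, and let $\bar h_I$ be the average of $h(x_k)$ over $k\in I$. We have $Th=\mathbb E[\bar h_M\mid X]$, and $\bar h_S$ is a function of $X$. Hence
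$$Rh=\mathbb E[\bar h_M-\bar h_S\mid X]+(\bar h_S-\bar h)+(\bar h-Uh).$$
Conditional expectation contracts $L^p$, so
$$\|Rh\|_p\le\|\bar h_M-\bar h\|_p+2\|\bar h_S-\bar h\|_p+\|\bar h-Uh\|_p. \tag{10}$$

Given $x$, both $M$ and $S$ are uniform samples without replacement of size at least $1/\eta$. Lemma A.4 and the independent case of Lemma A.3 give, for $I\in\{M,S\}$,
$$\operatorname{Var}(\bar h_I\mid x)\le\eta\,\overline{h^2},\qquad
\mathbb E\big[|\bar h_I-\bar h|^p\mid x\big]^{1/p}\le C\Big(\sqrt{p\eta\,\overline{h^2}}+p\eta\|h\|_\infty\Big). \tag{11}$$
The variance bounds in (4) and (11), inserted in (10), yield $\|Rh\|\le4\sqrt\eta\,\|h\|$.

For higher moments, put $v=B\|h\|^2$ and $L=\|h\|_\infty$. Applying (2) to $h^2$ gives
$$\|U(h^2)\|_\infty^2\le B\|U(h^2)\|^2\le B\|U(h^2)\|_\infty\|h\|^2.$$
Thus $U(h^2)\le v$, and consequently $U(h^4)\le L^2v$. Applying (4) to $h$ and to $h^2$, we obtain
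$$\|\bar h-Uh\|_p\le\sqrt{p\eta v}+p\eta L,$$
$$\big\|\overline{h^2}\big\|_p\le v+L\sqrt{p\eta v}+p\eta L^2\le\big(\sqrt v+L\sqrt{p\eta}\big)^2.$$
Take $L^p$ norms in (11), using $\|\sqrt H\|_p\le\|H\|_p^{1/2}$ for $H\ge0$, and substitute into (10). This gives $\|Rh\|_p\le C(\sqrt{p\eta v}+p\eta L)$. Hence (3) holds with $\varepsilon$ a constant multiple of $\eta$.

**Part (b).** Here $B=1/\pi$ and $\operatorname{rank}U\le r$. We may assume $\Delta_0>0$. Put $\phi_c=\mu_c/P_G$ and $h_c=\phi_c-\frac12\|\phi_c\|^2$. On the event $Y=c$ we have $Uh=\langle h,\phi_c\rangle$, so
$$U(h_c-h_{c'})=\tfrac12\|\phi_c-\phi_{c'}\|^2,\qquad d_{cc'}=\|\phi_c-\phi_{c'}\|\ge\Delta_0.$$
Thus $\alpha_\Delta=0$ for $\Delta=\Delta_0/3$. Since $0\le\phi_c\le B$ and $\phi_c$ has mean $1$, we have $\|\phi_c\|^2\le B$ and hence $\Delta\le\sqrt B$. Part (a) and Theorem 4.3 give the first claim.

For two equally likely classes, let $A$ be the set of tokens labeled $1$. By Cauchy–Schwarz,
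$$\Delta_0\ge\sum_v|\mu_1(v)-\mu_2(v)|\ge2\big(\mu_1(A)-\mu_2(A)\big)=2(1-2\alpha).$$
This proves (5).

**Part (c).** Let $Y$ be a uniform sign. A fresh token equals $Y$ with probability $1-\alpha$ and $-Y$ otherwise. The first token is fresh. Each later token is fresh with probability $1/\tau_0$, and otherwise repeats its predecessor. Given $Y$, this is a stationary chain with $\kappa=1-1/\tau_0$.

Reveal which positions are fresh, which can only help a classifier. Their expected number is at most $2s/\tau_0$. Each contributes
$$(1-2\alpha)\log\frac{1-\alpha}\alpha\le4(1-2\alpha)^2$$
to the Kullback–Leibler divergence between the two classes. The Bretagnolle–Huber inequality (1979) states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Averaging them proves the claim. ∎

### A.5 Proof of Theorem 4.5

Let $T$ and $T'$ be the autoregressive and masked operators.

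**Part (a).** Work with $(x,M,K)$ as in masked SSL. Marginally, $K$ is uniform and independent of $x$. Fix $h$ with $\|h\|=1$, and put
$$a_k=\mathbb E[h(x_k)\mid x_{<k}],\qquad d_k=h(x_k)-a_k,\qquad\theta=\arccos\|Th\|.$$
Then $\|a_K\|=\cos\theta$ and $\|d_K\|=\sin\theta$. We claim that
$$\arccos\|T'h\|\ge\theta-\arcsin(m^{-1/2}). \tag{12}$$

This is clear if $T'h=0$. Otherwise set $z=T'h/\|T'h\|$, a function of $(x,M)$, and let $z_k=\mathbb E[z\mid M,x_{\le k}]$. Orthogonality of martingale increments gives
$$\delta^2:=\|z_K-z_{K-1}\|^2=\frac1m\,\mathbb E\sum_{k\in M}(z_k-z_{k-1})^2\le\frac1m,\qquad\|z_{K-1}\|^2\le1-\delta^2.$$
Both $d_k$ and $z_k-z_{k-1}$ have mean zero given $(M,x_{<k})$. Therefore
$$\begin{aligned}
\|T'h\|=\mathbb E[z_Kh(x_K)]&=\mathbb E[z_{K-1}a_K]+\mathbb E[(z_K-z_{K-1})d_K]\\
&\le\sqrt{1-\delta^2}\cos\theta+\delta\sin\theta=\cos(\theta-\arcsin\delta).
\end{aligned}$$
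This proves (12). Apply it to every unit vector in the span of the first $j$ right singular functions of $T'$. The max–min principle then gives the angular inequality. For $j$ beyond the vocabulary size, both singular values are zero. The last claim follows because $|\cos\theta_1-\cos\theta_2|\le\sin|\theta_1-\theta_2|$ on $[0,\pi/2]$.

**Part (b).** Let $Gh=\bar h$, viewed as a function of $x$, and let $\gamma_i$ be the singular values of $G$. By Jensen's inequality and the variance bound in (11),
$$\|T'h\|^2\le\|\bar h_M\|^2\le\|Gh\|^2+\|h\|^2/m.$$
Thus $(\sigma'_i)^2\le\gamma_i^2+1/m$.

On $L^2(x)$, define the projections $P_k=\mathbb E[\,\cdot\mid x_k]$ and $Q_k=\mathbb E[\,\cdot\mid x_{\le k}]$. A token determines its position, so
$$\|G^*z\|^2=\frac1s\sum_k\|P_kz\|^2.$$
A prefix also determines the target position. Hence $T$ is a direct sum over $k$, and its $k$-th block has the same nonzero singular values as $P_kQ_{k-1}$.

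Let $z^{(i)}$ be orthonormal left singular functions of $G$ for the nonzero values among $\gamma_1,\dots,\gamma_j$. We have $P_k=P_kQ_{k-1}+P_k(Q_k-Q_{k-1})$ and $\sum_k\|(Q_k-Q_{k-1})z^{(i)}\|^2\le1$. The triangle inequality therefore gives
$$\Big(\sum_{i\le j}\gamma_i^2\Big)^{1/2}\le\Big(\frac1s\sum_k\sum_i\|P_kQ_{k-1}z^{(i)}\|^2\Big)^{1/2}+\sqrt{\frac js}.$$
By Ky Fan's maximum principle, each inner sum is at most the sum of the $j$ largest squared singular values of block $k$. The double sum is thus at most $\sum_{i\le js}\sigma_i^2$. Dividing by $\sqrt j$, we conclude that
$$\bar\sigma'_j\le\bar\sigma_{js}+s^{-1/2}+m^{-1/2}\le\bar\sigma_{js}+2m^{-1/2}.\qquad∎$$

### A.6 Proof of Theorem 4.6

Let $Y$ be a uniform sign. Given $Y$, let $b_1,\dots,b_s$ be independent signs with $\mathbb P(b_k\ne Y\mid Y)=\alpha$. Independently of these, let $(w_k)$ be a stationary chain on $\{1,\dots,N\}$ that is redrawn uniformly with probability $\alpha$ at each step and otherwise keeps its state. The tokens are $x_k=(w_k,b_k)$, with label $y(w,b)=b$. Both objectives have labeling error $\alpha$.

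**Masked SSL.** Given $Y$, the tokens form a stationary chain with $\kappa=1-\alpha$. So (4) holds with $\tau=C/\alpha$, and (5) gives the stated bound.

**Autoregressive SSL.** Every token function is an orthogonal sum of a constant, a mean-zero function $h_0(w)$, and a function $b\,h_1(w)$. The operator $T$ fixes constants, and
$$Th_0=(1-\alpha)\,h_0(w_{K-1})\,\mathbf 1[K\ge2],$$
$$T(bh_1)=(1-2\alpha)\,\mathbb E[Y\mid K,b_{<K}]\;\mathbb E[h_1(w_K)\mid K,w_{<K}].$$
The first function has mean zero, and the second has mean zero given $(K,w_{<K})$. The images of the three subspaces are therefore orthogonal.

The functions $h_0$ contribute $N-1$ singular values equal to
$$(1-\alpha)\sqrt{1-1/s}\ge(1-\alpha)^{3/2}>1-2\alpha.$$
The functions $bh_1$ contribute singular values at most $1-2\alpha$. In every singular value decomposition, the first $N$ left singular functions thus depend only on $(K,w_{<K})$. By (F2), the same holds for $f^\star_{ar}$ whenever $t\le N$. This encoder is independent of $Y$, so every classifier built on it has error $1/2$. ∎
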